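\documentclass{siamltex}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\VR}{V_{\R}}
\newcommand{\Lim}{\mathscr{L}}
\newcommand{\Sing}{\mathsf{Sing}}
\newcommand{\Jac}{\mathsf{Jac}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\softO}{\widetilde{O}}
\newcommand{\alg}[1]{\textnormal{\textsf{#1}}}
\newtheorem{remark}[theorem]{Remark}

\title{Polynomial Optimization over a Real Algebraic Set by Following a Nearest Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial $f$ and an equidimensional algebraic set $V\subset\C^n$ with finitely many singular points, given by generators of its ideal over $\Q$. Greuet and Safey El Din proved that a probabilistic algorithm can compute the infimum of $f$ on $V\cap\R^n$ exactly, decide whether it is reached, and find a minimizer if it is, at a cost essentially cubic in a B\'ezout bound.

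We give a short proof of this theorem, with a slightly better bound. It follows the point of the graph of $f$ nearest to $(a,-t)$, where $a$ is generic and $t\to+\infty$. The height of this point tends to the infimum, and the point stays bounded if the infimum is reached. Polar varieties, sets of non-properness and emptiness tests for real algebraic sets are not needed. The only multivariate subroutine computes the nonsingular solutions of a square system.
\end{abstract}

\section{Introduction}

Let $f$ and $\F=(f_1,\dots,f_s)$ be polynomials of degree at most $D$ in $\Q[\X]$, where $\X=X_1,\dots,X_n$. Write $V\subset\C^n$ for the zero set of $\F$ and $\VR=V\cap\R^n$. The problem is to compute
\[
f^\star=\inf_{x\in\VR}f(x)\in\R\cup\{\pm\infty\}
\]
exactly, together with a minimizer when there is one. We work under assumption $\mathbf R$ of \cite{GS14}: the ideal $\langle\F\rangle$ is radical, and $V$ is equidimensional of dimension $d>0$ with finite singular locus $\Sing(V)$.

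\paragraph*{Motivation and prior work}
Lagrange multipliers alone do not solve this problem, since $f$ may have infinitely many critical points and $f^\star$ may be approached only at infinity. Quantifier elimination solves it within $D^{O(n)}$ operations \cite[Chapter 14]{BPR}, with an unspecified constant in the exponent.

Greuet and Safey El Din \cite{GS14} obtained an essentially cubic bound. They distinguish three kinds of extrema. Isolated values of $f$ are found by sampling every connected component of $\VR$. The other reached values are found on $d$ modified polar curves, and the unreached ones in the sets of non-properness of these curves. Emptiness tests on the fibers of $f$ then single out $f^\star$. Their proof rests on properness theorems for polar varieties in generic coordinates \cite{GGSZ,GS11,SS03}. Later work based on asymptotic critical values \cite{BFS,ET} also lists candidate values and then tests fibers.

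Our proof belongs to another line of work. The closest idea is due to Hanzon and Jibetean \cite{HJ}. For unconstrained problems, they add a small penalty of high degree to $f$ and obtain the infimum and minimizers as limits, in the manner of Tikhonov regularization. The closest algorithm is that of Jeronimo and Perrucci \cite{JP}. They deform a Lagrange system, take limits, and compare values through Thom encodings, assuming that the set of minimizers has a compact connected component. Our comparison step is theirs. Pham \cite{Pham} characterizes boundedness and attainment by means of the tangency variety, which contains the curve used below once the origin is moved to $a$.

The use of nearest points goes back to Seidenberg \cite{Sei}. Computing limits of bounded solutions with a well-separating linear form is a technique of Rouillier, Roy and Safey El Din \cite{RRS}. Our main genericity argument is the classical one for distance functions \cite[\S6]{Mil}.

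\paragraph*{Main results}
The input is a straight-line program of length $L$ for $f$ and $\F$. As in \cite{GS14}, the dimension $d$ is known, arithmetic operations and sign tests in $\Q$ have unit cost, and $\softO$ hides polylogarithmic factors. We take $D\geq2$ and $s\geq1$; the unconstrained case is $f_1=0$. Put
\[
c=n-d,\qquad \Delta=(c+1)(D-1).
\]

\begin{theorem}\label{thm:main}
Under assumption $\mathbf R$, there is a probabilistic algorithm that computes $f^\star$, decides whether it is reached, and returns a minimizer if it is, using
\begin{equation}\label{eq:new}
\softO\left(n^{O(1)}(L+s)\,D^{3c+2}\Delta^{3(d+1)}\right)
\end{equation}
operations in $\Q$. In particular, it meets the bounds of \cite[Section 6]{GS14}, namely
\begin{equation}\label{eq:old}
\softO\left(\Big(s^2+s2^n\tbinom{s+1}{c+1}\Big)L\,D^{3(c+1)}\Delta^{3(d+1)}\right)
\end{equation}
in general and $\softO\big(L(\sqrt[3]{2}\,(s+1)D)^{3(n+2)}\big)$ when $\F$ is a reduced regular sequence.
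\end{theorem}

A finite $f^\star$ is returned as the $k$th real root of an explicit polynomial. One univariate root isolation then gives an isolating interval. Root isolation is left out of the count, here as in \cite{GS14}, and Remark~\ref{rem:isolation} shows that it has to be. We make no claim about practical performance.

The proof minimizes on $\VR$ the function
\begin{equation}\label{eq:phi}
\varphi_t(x)=\|x-a\|^2+(f(x)+t)^2
\end{equation}
and lets $t\to+\infty$. This is regularization with the penalty $\|x-a\|^2+f(x)^2$, and the simplification comes from that choice. The term $f^2$ ensures that a minimizer exists even when $f^\star=-\infty$, and it costs only one more Lagrange multiplier. The generic center $a$ makes the critical points nondegenerate, by Sard's theorem. So one curve accounts for all three kinds of extrema, and for unboundedness.

\paragraph*{Plan of the paper}
Section~\ref{sec:not} defines the objects and Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:correct} proves it correct, assuming two genericity properties which are established in Section~\ref{sec:generic}. Section~\ref{sec:cost} bounds its cost.

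\section{Notations and Basic Definitions}\label{sec:not}

\subsection{Standard notions}\label{sec:standard}

A choice is \emph{generic} if it avoids a proper algebraic subset, which may depend on the input and on earlier choices. The minimum of the empty set is $+\infty$. The \emph{Cauchy bound} of $p_0+\dots+p_kT^k$, with $p_k\neq0$, is $1+\sum_{i<k}|p_i/p_k|$. It exceeds the modulus of every root.

\paragraph{Regular points}
Under $\mathbf R$, the Jacobian matrix $\Jac(\F)$ has rank $c$ at the regular points of $V$ and smaller rank on $\Sing(V)$. Near a regular point, $V$ is the zero set of any $c$ elements of $\langle\F\rangle$ whose gradients are independent there.

\paragraph{Families}
A \emph{family} $\bH$ is a system of $N=n+m$ polynomials over $\Q$ in a parameter $t$, the variables $\X$, and $m\geq0$ further variables $\lambda$. We require degree at most $1$ in $t$ and total degree at most $1$ in $\lambda$.

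Let $C$ be the set of complex solutions $(t,x,\lambda)$ at which the Jacobian matrix of $\bH$ with respect to $(\X,\lambda)$ is invertible. Let $Z_t(\bH)$, or $Z_t$, be the set of points $x$ that occur in $C$ for a given $t$. On $C$, the pair $(t,x)$ determines $\lambda$, since $\lambda$ is an isolated solution of a linear system.

By the implicit function theorem, $C$ is a smooth algebraic curve, possibly empty or disconnected, on which $t$ is a local coordinate. Let $\overline C$ be its smooth compactification. We call $t\in\C$ \emph{ordinary} if it is not the image of one of the finitely many points of $\overline C\setminus C$. Over the ordinary values, $C$ is a covering with a finite number $r$ of sheets.

\paragraph{Branches}
For large real $t$, the set $Z_t$ therefore consists of the values of $r$ algebraic functions $x(t)$, the \emph{branches} of $\bH$. They are convergent Puiseux series in $1/t$, which gives the following facts.
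\begin{itemize}
\item If a branch is real, lies in $V$, or is bounded along some sequence $t_k\to+\infty$, then it has the same property for all large $t$.
\item A bounded branch converges. An unbounded one is $t^e(v+o(1))$, with $e>0$ and a \emph{leading vector} $v\neq0$.
\item Along a real branch, $f$ has a limit in $\R\cup\{\pm\infty\}$.
\end{itemize}
We write $\Lim(\bH)\subset\C^n$ for the set of limits of the bounded branches. A branch is \emph{feasible} if it lies in $\VR$ for all large $t$.

\subsection{Definitions}\label{sec:defs}

\paragraph{The two families}
Let $h_1,\dots,h_c$ be $\Q$-linear combinations of $f_1,\dots,f_s$. For $c<j\leq n$, let $h_j$ be such a combination plus $\det(A_j\,\Jac(\F)\,B_j)$, where $A_j\in\Q^{c\times s}$ and $B_j\in\Q^{n\times c}$. Write $h=(h_1,\dots,h_n)$ and let $a,b\in\Q^n$.

\begin{definition}\label{def:families}
The family $\bH_1$, with $\lambda=(\lambda_0,\dots,\lambda_c)$, is
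\[
h_1=\dots=h_c=0,\qquad
\X+\lambda_0\nabla f+\sum_{j=1}^c\lambda_j\nabla h_j=a,\qquad
\lambda_0-f=t.
\]
The family $\bH_2$, with no variable $\lambda$, is $t\,h(\X)=b$. We put $\Lim=\Lim(\bH_1)\cup\Lim(\bH_2)$.
\end{definition}

The first family is the Lagrange system of $\varphi_t$. The second serves only to find the singular points. When $c=0$ there are none, and $\bH_2$ is omitted throughout.

\paragraph{Encoding of a family}
A linear form $u\in\Q[\X]$ is \emph{well separating} for $\bH$ if it distinguishes the branches as functions of $t$, is injective on $\Lim(\bH)$, and vanishes at no leading vector. These conditions exclude finitely many proper linear subspaces, so they hold for generic $u$. With the convention $x_0=1$, define for ordinary $t$ and $0\leq i\leq n$
\begin{equation}\label{eq:encoding}
\widehat Q=\prod_{x\in Z_t}(U-u(x)),\quad
\widehat Q_i=\widehat Q\sum_{x\in Z_t}\frac{x_i}{U-u(x)},\quad
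\widehat P=\prod_{x\in Z_t}(T-f(x)).
\end{equation}
These are polynomials in $U$ or $T$ with coefficients in $\Q(t)$ (see Proposition~\ref{prop:degree}). Multiplying $\widehat Q,\widehat Q_0,\dots,\widehat Q_n$ by their least common denominator gives $Q,Q_0,\dots,Q_n\in\Q[t,U]$. Multiplying $\widehat P$ by its own gives $P\in\Q[t,T]$. We call these polynomials the \emph{encoding} of $\bH$. Note that $Q_0=\partial Q/\partial U$.

\subsection{Genericity properties}

Correctness will follow from two properties of the choice of $h$, $a$ and $b$.
\begin{itemize}
\item $\mathfrak P_1$: for all large real $t$, every minimizer of $\varphi_t$ on $\VR$ lies in $Z_t(\bH_1)\cup\Sing(V)$.
\item $\mathfrak P_2$: $\Sing(V)\subset\Lim(\bH_2)$.
\end{itemize}

\section{Algorithm}\label{sec:algo}

\subsection{Outline}

The algorithm computes
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha&=\min\Big\{\lim_{t\to+\infty}f(x(t)) : x \text{ a feasible branch of }\bH_1\Big\},\\
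\beta&=\min\{f(\xi):\xi\in\Lim\cap\VR\}.
\end{aligned}
\end{equation}
We will see that $f^\star=\min(\alpha,\beta)$, and that $f^\star$ is reached exactly when $\beta$ is finite and $\beta\leq\alpha$. The set $\Lim$ is read from the leading coefficients in $t$ of the two encodings. The number $\alpha$ is read from $Z_\tau(\bH_1)$ for one large rational $\tau$.

\subsection{Specifications}

A \emph{rational parametrization} of a finite set $Z\subset\C^n$ is a list $q,q_0,\dots,q_n\in\Q[U]$, with $q$ squarefree and prime to $q_0$, such that $(q_1/q_0,\dots,q_n/q_0)$ maps the roots of $q$ bijectively onto $Z$. This map commutes with conjugation, so real points correspond to real roots. A real algebraic number is given by a polynomial and its rank among the real roots. A real point is given by a rational parametrization and the rank of a real root of $q$.

\subsection{Subroutines}\label{sec:sub}

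Besides fast arithmetic, resultants and rational interpolation for univariate polynomials \cite[Chapters 5--11]{GG}, we use two published routines, \alg{Solve} and \alg{Signs}. The other four are built from these tools.

\subsubsection*{\alg{Solve}}
Suppose that the $i$th polynomial of a family $\bH$ has degree at most $d_i$ in $\X$ and at most $e_i$ in $\lambda$. Let $\mathscr B(\bH)$ be the sum of the coefficients of
\begin{equation}\label{eq:bezout}
\prod_{i=1}^N(\theta_0+d_i\theta_1+e_i\theta_2)\ \bmod\ \langle\theta_0^2,\theta_1^{n+1},\theta_2^{m+1}\rangle.
\end{equation}
By the multihomogeneous B\'ezout inequality \cite[Proposition 3]{SS18}, the Zariski closure of $C$ has degree at most $\mathscr B(\bH)$.

Let $\bH$ be given by a program of length $E$, and let $t\in\Q$. By \cite[Proposition 5]{SS18}, a rational parametrization of the nonsingular solutions $(x,\lambda)$ of the system specialized at $t$ can be computed in
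\[
\softO\Big(\mathscr B(\bH)^2\Big(E+\sum_i(d_i+e_i)+N^2\Big)N\Big)
\]
operations. The routine succeeds with probability at least $7/8$. Otherwise it fails or returns a parametrization of smaller degree. Keeping an output of largest degree among $k$ runs thus reduces the error probability to $8^{-k}$.

\subsubsection*{\alg{Signs}}
Given $q\neq0$ and $k$ further univariate polynomials, all of degree at most $e$, one can list the sign vectors taken by these $k$ polynomials at the real roots of $q$ in $O(ke^2\log^3e)$ operations \cite[Corollary 1]{Per}. By Thom's lemma \cite[Proposition 2.28]{BPR}, the signs of all derivatives of $q$ distinguish its real roots. They also tell, in $O(e)$ steps, which of two roots is the smaller.

\subsubsection*{\alg{Encode}}
The input is $\bH_1$ or $\bH_2$, and the output is its encoding. Put
\[
\delta=2(2n+1)(n+2)\,D^c\Delta^{d+1}.
\]
Choose $u$ and $t_0\in\Q$ at random. For $t=t_0,t_0+1,\dots,t_0+2D\delta$, call \alg{Solve} and form the polynomials \eqref{eq:encoding}. Recover their coefficients by rational interpolation in $t$, and clear denominators.

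\subsubsection*{\alg{LimitPoints}}
The input is the encoding of $\bH$, and the output is a rational parametrization of $\Lim(\bH)$. Let $Q^\infty$ and $Q_i^\infty$ be the coefficients of $t^{\deg_tQ}$ in $Q$ and $Q_i$, and put $R_i=Q_i^\infty/Q^\infty\in\Q(U)$. Return the monic denominator $q$ of $R_0$ in lowest terms, and $q_i=qR_i$ for $0\leq i\leq n$.

\subsubsection*{\alg{FarFiber}}
The input is the encoding of $\bH_1$. Let $p$ be the squarefree part of $T\cdot P^\infty(T)$, where $P^\infty$ is the leading coefficient of $P$ in $t$. Let $M$ be the Cauchy bound of $p$, and put
\[
w=(T^2-M^2)\,p',\qquad \Gamma(t)=\Res_U(Q,Q_0)\cdot\Res_T(w,P).
\]
Choose a random rational $\tau$ above the Cauchy bound $\tau_0$ of $\Gamma$. Return $p$, $w$, and the parametrization of $Z=Z_\tau(\bH_1)$ obtained by setting $t=\tau$ in $Q,Q_0,\dots,Q_n$. If $r=0$, skip $\Gamma$ and $\tau$, and take $Z=\varnothing$.

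The polynomials $p$ and $w$ define a rounding map $\rd$. They have no common complex root. By Rolle's theorem, each connected component $I$ of $\{y\in\R:w(y)\neq0\}$ contains at most one root of $p$. The two unbounded components contain none, since $w(\pm M)=0$. For $y\in I$, let $\rd(y)$ be the infinite endpoint of $I$ if $I$ is unbounded, and the root of $p$ in $I$ if there is one. No other case will occur.

\subsubsection*{\alg{Compare}}
The input is $p$, $w$, and parametrizations of the three sets $Z$, $\Lim(\bH_1)$ and $\Lim(\bH_2)$. The output is
\[
\min\{\rd(f(x)):x\in Z\cap\VR\}\quad\text{and}\quad\min\{f(\xi):\xi\in\Lim\cap\VR\},
\]
together with their order, and a point realizing the second minimum when it is finite.

Let $\Pi\in\Q[T]$ be the product of $pw$ and of all factors $T-f(x)$, for $x$ in each of the three sets. Apply \alg{Signs} to $p,w,\Pi',\Pi'',\dots$ at the roots of $\Pi$. This sorts the real roots of $\Pi$ and marks those of $p$ and of $w$.

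Next, for each of the three parametrizations, substitute $q_i/q_0\bmod q$ for $X_i$ and apply \alg{Signs}, at the roots of $q$, to
\[
q',q'',\dots,\qquad f_1^2+\dots+f_s^2,\qquad \Pi'(f),\Pi''(f),\dots,
\]
all reduced modulo $q$. For each real point $x$, the first group of signs gives the rank of its root. The next sign tells whether $x\in V$. The last group locates $f(x)$ among the sorted roots of $\Pi$. The output is read from these lists.

\subsection{Main Algorithm}

The input is $f$, and $\F$ satisfying $\mathbf R$.

\vspace{1em}\hrule\vspace{0.5em}
\noindent$\alg{Infimum}(f,\F)$
\begin{itemize}[leftmargin=1.5em]
\item choose $h,a,b$ at random and form $\bH_1,\bH_2$;
\item for $i=1,2$: $\mathcal E_i\leftarrow\alg{Encode}(\bH_i)$ and $\Lim_i\leftarrow\alg{LimitPoints}(\mathcal E_i)$;
\item $(p,w,Z)\leftarrow\alg{FarFiber}(\mathcal E_1)$;
\item $(\alpha,\beta,x^\star)\leftarrow\alg{Compare}(p,w,Z,\Lim_1,\Lim_2)$;
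\item if $\beta<+\infty$ and $\beta\leq\alpha$, return $\beta$ and the minimizer $x^\star$;
\item otherwise return $\alpha$ and ``not reached''.
\end{itemize}
\vspace{0.5em}\hrule\vspace{1em}

\section{Proof of correctness}\label{sec:correct}

The proof of the next statement is postponed to Section~\ref{sec:generic}.

\begin{theorem}\label{thm:generic}
Under $\mathbf R$, properties $\mathfrak P_1$ and $\mathfrak P_2$ hold for a generic choice of $h$, $a$ and $b$.
\end{theorem}

For generic $u$ and $t_0$, the form $u$ is well separating and all values of $t$ used by \alg{Encode} are ordinary. By Proposition~\ref{prop:degree}, the fractions to be interpolated have numerators and denominators of degree at most $D\delta$. They are determined by $2D\delta+1$ values, so \alg{Encode} is correct. It remains to justify the final test of \alg{Infimum} and the two routines that take limits.

\subsection{Correctness of the final test}

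\begin{proposition}\label{prop:main}
Assume $\mathfrak P_1$ and $\mathfrak P_2$, and define $\alpha,\beta$ by \eqref{eq:ab}. Then $f^\star=\min(\alpha,\beta)$. Moreover, $f^\star$ is reached if and only if $\beta<+\infty$ and $\beta\leq\alpha$.
\end{proposition}

\begin{proof}
Clearly $\alpha\geq f^\star$ and $\beta\geq f^\star$. This settles the case $\VR=\varnothing$, so assume $\VR\neq\varnothing$. Since $\varphi_t\geq\|x-a\|^2$ and $\VR$ is closed, $\varphi_t$ has a minimizer $y_t$ on $\VR$. Write $\varphi_t=\rho+2tf+t^2$, with $\rho=\|x-a\|^2+f^2\geq0$. For every $y\in\VR$ and $t>0$,
\begin{equation}\label{eq:key}
\rho(y_t)+2tf(y_t)\leq\rho(y)+2tf(y).
\end{equation}
Hence $f(y_t)\leq f(y)+\rho(y)/(2t)$, and so $f(y_t)\to f^\star$. If $f^\star$ is reached at $y$, then \eqref{eq:key} also gives $\rho(y_t)\leq\rho(y)$, so $y_t$ is bounded.

There are finitely many singular points and finitely many branches. By $\mathfrak P_1$, one of the following holds along some sequence $t_k\to+\infty$.
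\begin{itemize}
\item All $y_{t_k}$ equal one singular point $\xi$. Then $f(\xi)=f^\star$, and $\xi\in\Lim$ by $\mathfrak P_2$. Thus $\beta=f^\star$.
\item We have $y_{t_k}=x(t_k)$ for one branch $x$ of $\bH_1$. This branch is feasible, so $\alpha=f^\star$. If $f^\star$ is reached, the branch is also bounded. Its limit is then a minimizer in $\Lim$, so $\beta=f^\star$.
\end{itemize}
In both cases $\min(\alpha,\beta)=f^\star$, and $\beta=f^\star$ if $f^\star$ is reached. Conversely, a finite $\beta$ is a value of $f$ on $\VR$, and it equals $f^\star$ when $\beta\leq\alpha$.
\end{proof}

\subsection{Correctness of \alg{LimitPoints}}

\begin{proposition}\label{prop:limit}
If $u$ is well separating, \alg{LimitPoints} returns a rational parametrization of $\Lim(\bH)$.
\end{proposition}

\begin{proof}
Fix $U\in\C\setminus u(\Lim(\bH))$ with $Q^\infty(U)\neq0$, and let $t\to+\infty$ in
\[
\frac{Q_i}{Q}=\sum_{\text{branches }x}\frac{x_i(t)}{U-u(x(t))}.
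\]
The term of an unbounded branch with leading vector $v$ tends to $-v_i/u(v)$, where $v_0=0$. This does not depend on $U$. So $Q_i/Q$ has a finite limit, which must be $R_i(U)$, and
\[
R_i=\text{constant}+\sum_{\xi\in\Lim(\bH)}\frac{k_\xi\,\xi_i}{U-u(\xi)}.
\]
Here $k_\xi\geq1$ is the number of branches tending to $\xi$, and $\xi_0=1$. The $u(\xi)$ are distinct, so $q=\prod_\xi(U-u(\xi))$ and each $q_i$ is a polynomial. Finally $q_i(u(\xi))=k_\xi\,\xi_i\,q'(u(\xi))$. Hence $q_0\neq0$ and $q_i/q_0=\xi_i$ at $u(\xi)$.
\end{proof}

\subsection{Correctness of \alg{FarFiber}}

\begin{proposition}\label{prop:far}
Let $u$ be well separating for $\bH_1$, and let $r\geq1$. Then $\Gamma\neq0$. For all but finitely many rationals $\tau>\tau_0$, \alg{FarFiber} returns a rational parametrization of $Z_\tau$, and
\[
\alpha=\min\{\rd(f(x)):x\in Z_\tau\cap\VR\}.
\]
\end{proposition}

\begin{proof}
Up to sign, the first factor of $\Gamma$ is the leading coefficient of $Q$ in $U$ times its discriminant. It is nonzero because $u$ distinguishes the branches. Up to a nonzero constant, the second factor is the product of the $P(t,\gamma)$ over the roots $\gamma$ of $w$. It is nonzero because $P^\infty(\gamma)\neq0$.

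For $t$ in $J=\left]\tau_0,+\infty\right[$, the real polynomial $Q(t,\cdot)$ has degree $r$ and simple roots. These roots are analytic in $t$. Each is real everywhere or nowhere on $J$, since two conjugate roots cannot merge. The formulas $x_i=Q_i/Q_0$ thus extend the branches analytically to $J$, and each branch is real everywhere or nowhere. Being algebraic and analytic, a branch either lies in $V$ on all of $J$ or meets $V$ for finitely many $t$.

Discard these finitely many values and the non-ordinary ones. For any other $\tau\in J$, the specialized encoding parametrizes $Z_\tau$ by \eqref{eq:encoding}, and $Z_\tau\cap\VR$ is the set of values at $\tau$ of the feasible branches.

Let $x$ be a feasible branch. On $J$ we have $P(t,f(x(t)))=0$ and $\Gamma(t)\neq0$, so $f(x(t))$ is never a root of $w$. It therefore stays in one component $I$ of $\{w\neq0\}$. If its limit is finite, dividing $P(t,f(x(t)))=0$ by $t^{\deg_tP}$ shows that the limit is a root of $p$. This root is not an endpoint of $I$, so it is the root of $p$ in $I$. If the limit is infinite, it is the infinite endpoint of $I$. Either way, it equals $\rd(f(x(\tau)))$.
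\end{proof}

If $r=0$, then $Z=\varnothing$ and $\alpha=+\infty$. So in all cases \alg{Compare} returns the numbers \eqref{eq:ab}, and \alg{Infimum} is correct by Proposition~\ref{prop:main}.

\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}

Both properties follow from a dimension count and the algebraic form of Sard's theorem: the critical values of a regular map from a smooth complex variety to $\C^k$ lie in a hypersurface.

\begin{proposition}
Property $\mathfrak P_1$ holds for generic $h_1,\dots,h_c$ and $a$.
\end{proposition}

\begin{proof}
Pick a regular point on each irreducible component of $V$ over $\C$. Generic $h_1,\dots,h_c$ have independent gradients at these points. So the set $Y$ of regular points where their gradients are dependent has dimension less than $d$.

Let $\mathcal N$ be the set of triples $(x,\lambda_0,\nu)$, where $x$ is a regular point of $V$, $\lambda_0\in\C$, and $\nu$ lies in the row space of $\Jac(\F)(x)$. It is a vector bundle of rank $c+1$ over the regular locus, hence smooth of pure dimension $n+1$. Consider
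\[
\Phi\colon\mathcal N\to\C^{n+1},\qquad
\Phi(x,\lambda_0,\nu)=\big(x+\lambda_0\nabla f(x)+\nu,\ \lambda_0-f(x)\big).
\]
The part of $\mathcal N$ above $Y$ has dimension at most $n$. So some nonzero polynomial $\Theta$ vanishes both on its image and on the critical values of $\Phi$. For generic $a$, the polynomial $\Theta(a,\cdot)$ is nonzero, and then $\Theta(a,t)\neq0$ for all large $t$.

For such $t$, let $x$ be a minimizer of $\varphi_t$ on $\VR$ that is a regular point of $V$. Lagrange's condition says that $\Phi(x,\lambda_0,\nu)=(a,t)$ for $\lambda_0=f(x)+t$ and some $\nu$. Hence $x\notin Y$, and the differential of $\Phi$ is invertible at this point.

Since $x\notin Y$, writing $\nu=\sum_{j=1}^c\lambda_j\nabla h_j$ identifies $\mathcal N$ locally with $\{h_1=\dots=h_c=0\}\times\C^{c+1}$. The tangent space of this manifold is the kernel of the differential of the first $c$ equations of $\bH_1$. The remaining equations read $\Phi=(a,t)$, and their differential is injective on that kernel. So the Jacobian matrix of $\bH_1$ is invertible, and $x\in Z_t(\bH_1)$.
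\end{proof}

\begin{proposition}
Let $c\geq1$. Property $\mathfrak P_2$ holds for generic $h$ and $b$.
\end{proposition}

\begin{proof}
All $h_j$ vanish on $\Sing(V)$. We first show that $h^{-1}(0)$ is finite, by adding the equations one at a time.

For $j\leq c$, a generic $h_j$ is nonzero at any prescribed point outside $V$. Prescribe one such point on each irreducible component of $\{h_1=\dots=h_{j-1}=0\}$ not contained in $V$. Then $h_j$ lowers the dimension of the part outside $V$. Hence $\{h_1=\dots=h_c=0\}$ has dimension $d$.

For $j>c$, a generic $h_j$ is nonzero at any prescribed point outside $\Sing(V)$: use the linear combination if the point is not in $V$, and the determinant if it is a regular point. So the last $d$ equations, in the same way, leave finitely many points outside the finite set $\Sing(V)$.

The critical values of $h\colon\C^n\to\C^n$ lie in a hypersurface. Take $b$ outside it. The line $\C b$ meets this hypersurface in finitely many points, so $Z_t(\bH_2)=h^{-1}(b/t)$ for large $t$.

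Let $\xi\in\Sing(V)$. A holomorphic map $\C^n\to\C^n$ is open at every isolated point of a fiber. So there are $t_k\to+\infty$ and points of $h^{-1}(b/t_k)$ tending to $\xi$. Infinitely many of them lie on one branch, and this branch tends to $\xi$.
\end{proof}

\section{Complexity analysis}\label{sec:cost}

\subsection{Geometric degree bounds}

\begin{lemma}\label{lem:bezout}
Both $\mathscr B(\bH_1)$ and $\mathscr B(\bH_2)$ are at most $\delta$.
\end{lemma}

\begin{proof}
For $\bH_1$, we have $m=c+1$, and the product in \eqref{eq:bezout} is
\[
(\theta_0+D\theta_1)^c\,(\theta_0+(D-1)\theta_1+\theta_2)^n\,(\theta_0+D\theta_1+\theta_2).
\]
It has $n+c+1\leq2n$ factors. A surviving term takes $\theta_2$ from $c$ or $c+1$ of the last $n+1$ factors, in $\binom{n+2}{c+1}$ ways. It takes $\theta_0$ from at most one factor, in at most $2n+1$ ways. Its coefficient is at most $2D^c(D-1)^{d+1}$, because $D\leq2(D-1)$. The bound follows from
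\[
\binom{n+2}{c+1}=\frac{n+2}{c+1}\prod_{k=1}^{d+1}\frac{c+k}{k}\leq(n+2)(c+1)^{d+1}.
\]
For $\bH_2$ we have $c\geq1$, so $\deg h_j\leq\max(D,c(D-1))\leq\Delta$ for $j>c$. Hence $\mathscr B(\bH_2)\leq(n+1)D^c\Delta^d$.
\end{proof}

\begin{proposition}\label{prop:degree}
For both families, $r\leq\delta$ and the polynomials \eqref{eq:encoding} have coefficients in $\Q(t)$. The degrees in $t$ of $Q,Q_0,\dots,Q_n$ are at most $\delta$, and that of $P$ is at most $D\delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bezout}, a hyperplane section of $C$ has at most $\delta$ isolated points. In particular $r\leq\delta$.

For $z\in\overline C$, let $\mu_z\geq0$ be the largest pole order at $z$ of $1,x_1,\dots,x_n$. A generic linear combination of these functions has pole order $\mu_z$ at each $z$, and its zeros are simple and lie in $C$. It has as many poles as zeros, so $\sum_z\mu_z\leq\delta$.

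A coefficient of $\widehat Q$ or $\widehat Q_i$ is a symmetric polynomial in the points of $Z_t$, of degree at most $1$ in each point. It is therefore holomorphic at ordinary $t$. Let $\sigma$ be a local coordinate centered at any $t_1\in\mathbb P^1$. A point $z$ above $t_1$ with ramification index $e$ accounts for $e$ points of the nearby sets $Z_t$, each of size $O(|\sigma|^{-\mu_z/e})$. So all these coefficients are meromorphic at $t_1$, with pole order at most $\sum_{z\mapsto t_1}\mu_z$.

They are thus rational functions of $t$. They lie in $\Q(t)$ because they take rational values at ordinary rational $t$. The bounds on their pole orders, including the one at infinity, add up to at most $\delta$. So clearing the least common denominator gives polynomials of degree at most $\delta$. For $\widehat P$, the degree in each point is at most $D$, which multiplies all bounds by $D$.
\end{proof}

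\subsection{Complexity estimates}

Gradients and division-free determinants \cite{Ber} add only a polynomial overhead in $n$. So $\bH_1$ and $\bH_2$ are evaluated by programs of length $n^{O(1)}(L+s)$. Their equations have degree $O(nD)$.

\paragraph{Cost of \alg{Encode}}
There are $2D\delta+1$ specialized systems. We run \alg{Solve} $O(\log(D\delta))$ times on each, which makes all results correct with any fixed probability less than $1$. One run costs $\softO(n^{O(1)}(L+s+D)\delta^2)$.

From a parametrization, the sums of $x_iu(x)^k$ and of $f(x)^k$ over $Z_t$, for $k\leq r$, are obtained as traces in $\Q[U]/\langle q\rangle$. Newton's identities then give $\widehat Q$ and $\widehat P$, and the expansion of $\widehat Q_i/\widehat Q$ in $1/U$ gives $\widehat Q_i$. This takes $\softO(L\delta+n\delta^2)$ operations for each $t$. Interpolating the $O(n\delta)$ coefficients and clearing denominators takes $\softO(nD\delta^2)$. The total is
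\begin{equation}\label{eq:total}
\softO\big(n^{O(1)}(L+s)D^2\delta^3\big).
\end{equation}

\paragraph{Cost of the other subroutines}
\alg{LimitPoints} costs $\softO(n\delta)$.

The two resultants in \alg{FarFiber} have degree $O(D\delta^2)$ in $t$, and their arguments have degree $O(\delta)$ in the eliminated variable. Evaluation and interpolation give them in $\softO(D\delta^3)$ operations.

In \alg{Compare}, evaluating $f$ and $\sum f_i^2$ modulo $q$ costs $\softO((L+s+n)\delta)$. The polynomial $\Pi$ has degree $O(\delta)$ and is obtained from traces as above. Each of the $O(\delta)$ polynomials $\Pi^{(k)}(f)\bmod q$ costs $\softO(\delta^2)$ by Horner's rule. The four calls to \alg{Signs} and the sorting cost $\softO(\delta^3)$.

\paragraph{Cost of the algorithm}
All these costs are within \eqref{eq:total}. Since $\delta=O(n^2D^c\Delta^{d+1})$, this is \eqref{eq:new}.

To deduce \eqref{eq:old}, note that $n^{O(1)}=O(2^n)$ and $L+s\leq2sL$. Also $\binom{s+1}{c+1}\geq1$, since $c\leq s$. For a reduced regular sequence we have $s=c\leq n$. Then $n^{O(1)}(L+s)=O(2^nL)$ and $D^{3c+2}\Delta^{3(d+1)}\leq((s+1)D)^{3(n+2)}$. This completes the proof of Theorem~\ref{thm:main}.

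\begin{remark}\label{rem:isolation}\normalfont
No operation count that depends only on $n,s,D,L$ can include the output of an isolating interval with rational endpoints. Take $n=3$, $\F=(X_1^2-2,X_2^2-3)$ and $f=X_1+\eta X_2$, with $\eta>0$ rational. A polynomial over $\Q$ that vanishes at $f^\star=-\sqrt2-\eta\sqrt3$ also vanishes at $-\sqrt2+\eta\sqrt3$. So the right endpoint must tend to $-\sqrt2$ as $\eta\to0$. For fixed random choices, a computation of bounded length follows the same path for all small $\eta$. The endpoint is then a fixed element of $\Q(\eta)$, which cannot have an irrational limit.
\end{remark}

\end{document}
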